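\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\rvb{{\mathbf{b}}}
\def\rve{{\mathbf{e}}}
\def\rvf{{\mathbf{f}}}
\def\rvg{{\mathbf{g}}}
\def\rvh{{\mathbf{h}}}
\def\rvq{{\mathbf{q}}}
\def\rvr{{\mathbf{r}}}
\def\rvu{{\mathbf{u}}}
\def\rvv{{\mathbf{v}}}
\def\rvw{{\mathbf{w}}}
\def\rvx{{\mathbf{x}}}
\def\rvy{{\mathbf{y}}}
\def\rvz{{\mathbf{z}}}
\def\cL{{\mathcal{L}}}
\def\lmin{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of the Trace Convergence Bound in the NTK Regime}
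\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) matrix $K$ predicts the training curve of a wide network. Marreddy and Liu showed that, under Residual-NTK alignment, the loss of gradient descent lies at all times between two multiples of $\tr[(I-\eta K)^{2t}K]$, up to a small additive error. Their proof imports a Hessian bound for deep networks and a global convergence theorem, and then expands the dynamics to second order. We give a self-contained proof that needs none of these three steps. The linearization error grows at most linearly in time, and it has to be followed only until the predicted loss is small. The argument recovers the full theorem at a smaller width, and it also gives a sufficient width that does not involve the smallest NTK eigenvalue.
\end{abstract}

\section{Introduction}

A wide neural network trained by gradient descent behaves almost like a linear model, whose kernel is the Neural Tangent Kernel (NTK) \cite{jacot,lee}. The classical consequence is exponential convergence at a rate set by the smallest eigenvalue $\lmin$ of the NTK matrix $K$ \cite{du,liu22}. Marreddy and Liu \cite{ml} observed that the squared projections of the initial residual on the eigenvectors of $K$ are roughly proportional to the eigenvalues. From this \emph{Residual-NTK alignment} they derived upper and lower bounds on the loss that use the whole spectrum.

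Their bounds are immediate for a linear model, so the work lies in comparing the network with its linearization at all times. In \cite{ml} this takes three steps. First, the Hessian of the network is bounded throughout a ball, by a theorem of \cite{liu20}. Second, the iterates are confined to that ball by the convergence theorem of \cite{liu22}. Third, a second-order expansion produces a kernel drift and a quadratic remainder, which are estimated and summed. The second step rests on a bootstrap: the loss decays because the kernel is stable, and the kernel is stable because the loss decays. This leads to our question:

\medskip
{\it Can the trace bound be proved without first proving that gradient descent converges?}
\medskip

It can. The descent inequality alone limits the distance travelled in $t$ steps to order $\sqrt{\eta t}$, and this makes the linearization error at most a small multiple of $\eta t$. Meanwhile, the residual of the linear model decays at least like $1/(\eta t)$. The error in the loss is governed by the product of the two, from which time cancels. Once the linear residual is small, both losses are small, and they stay so because neither increases.

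\begin{theorem}[Informal version of Theorem \ref{thm:main}]
Let $\cL_0$ be the initial loss on $n$ samples. Under the alignment and smoothness assumptions of \cite{ml}, the loss stays between two multiples of $\tr[(I-\eta K)^{2t}K]$, up to an error $\varepsilon/2$, as soon as the width is $\tilde\Omega\big(n\cL_0^3/(\lmin^2\varepsilon^2)\big)$.
\end{theorem}

\noindent{\bf Our contributions.}
\begin{itemize}[leftmargin=*]
\item We prove the main theorem of \cite{ml} with no bootstrap, no Hessian of the network, and no eigenvalue bound for the kernel during training. Apart from elementary facts, the only result we cite is the bound on the norm of a Gaussian matrix.
\item We give a short proof that the linearization error of discrete gradient descent is at most linear in time.
\item We obtain from the same argument a second sufficient width, polynomial in $n$, $\cL_0$ and $1/\varepsilon$, in which $\lmin$ does not appear.
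\end{itemize}

\subsection{Related works}

\textbf{Linearization at all times:}
The alignment condition, the trace bound, and the final summation over eigenvalues are due to \cite{ml}. Earlier comparisons with the linear dynamics include \cite{arora,chizat,lee}. Their estimates for unbounded time rely on the bootstrap described above, as does the recent formally verified convergence proof of \cite{zhu}. Handling late times by monotonicity of the loss is also a known device; Wang and Yang \cite{wang} use it for mean-field networks.

\textbf{Linearization up to a finite time:}
For gradient flow, Chizat, Oyallon and Bach \cite{chizat} proved an error bound quadratic in time. Boix-Adser\`a and Littwin \cite{boix} improved it to a linear bound, which they showed to be tight. Their proof interpolates between product integrals and leaves discrete steps open. Our Lemma \ref{lem:key} is a discrete counterpart. We take from these papers the square-root bound on the displacement, and from \cite{boix} the observation that the linear dynamics damps vectors that have passed through the Jacobian. One telescoping sum takes the place of the product integrals. Zhou et al.\ \cite{zhou} treat discrete steps up to a finite time, using a Hessian bound and an induction along the trajectory.

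\textbf{Stability of the Jacobian:}
Liu, Zhu and Belkin \cite{liu20} traced the near-linearity of wide networks to the small $\infty$-norm of the back-propagated vectors, and Proposition \ref{prop:jac} rests on their idea. Layerwise perturbation and the use of the randomness of the output layer are standard; see \cite{allen,du}. The dependence of the Hessian bound on the radius was already improved in \cite{banerjee}. We therefore claim no new estimate for networks. Our point is that the weak form needed here has a brief direct proof.

\section{Background}\label{sec:background}

The data are $(\rvx_i,y_i)\in\mathbb{R}^d\times\mathbb{R}$, $i\in[n]$, with bounded inputs. The network is the fully-connected model of \cite{liu20}, on which the proof in \cite{ml} relies. It has $L$ hidden layers of width $m$:
\begin{equation}\label{eq:forward}
\rvh^0=\sqrt m\,\rvx,\qquad \rvz^l=\frac{W^l\rvh^{l-1}}{\sqrt m},\qquad \rvh^l=\sigma(\rvz^l),\qquad f(\rvw;\rvx)=\rvz^{L+1}.
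\end{equation}
Here $W^1$ is $m\times d$, $W^{L+1}$ is $1\times m$, and the other matrices are $m\times m$. Their entries form the parameter vector $\rvw$, and the initial value $\rvw_0$ is standard Gaussian. The activation $\sigma$ acts entrywise, and both $\sigma$ and $\sigma'$ are Lipschitz.

Unmarked norms are Euclidean for vectors and spectral for matrices. We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on $L$, $\sigma$, $d$ and the bound on the inputs. The constants $C_0$ and $C_1$ below depend on the same quantities only.

Let $\rvf(\rvw)\in\mathbb{R}^n$ collect the outputs on the data, and let $J(\rvw)$ be its Jacobian. Gradient descent on the loss $\cL(\rvw)=\frac12\|\rvf(\rvw)-\rvy\|^2$ with learning rate $\eta>0$ reads
\[
\rvw_{t+1}=\rvw_t-\eta J(\rvw_t)^\top\rvr_t,\qquad \rvr_t=\rvf(\rvw_t)-\rvy .
\]
We put $\cL_0=\cL(\rvw_0)=\frac12\|\rvr_0\|^2$.

\textbf{Neural Tangent Kernel (NTK).}
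As in the proof and the experiments of \cite{ml}, the NTK matrix is taken at initialization; Remark \ref{rem:kernel} discusses other choices. We write
\[
J=J(\rvw_0),\qquad K=JJ^\top,\qquad A=I-\eta K .
\]
The eigenvalues of $K$ are $\lambda_1\ge\dots\ge\lambda_n=\lmin>0$, with orthonormal eigenvectors $\rvv_1,\dots,\rvv_n$. After $t$ steps, the linearized model has residual $A^t\rvr_0$.

\section{Stability of the Jacobian around Initialization}

The architecture and the randomness enter our proof only through the following statement.

\begin{proposition}\label{prop:jac}
There is a constant $C_0\ge1$ with the following property. Let $\nu\in(0,1)$ and
\[
H=C_0\sqrt{\frac{n\log(2mn/\nu)}{m}} .
\]
With probability at least $1-\nu-(L+1)e^{-m/2}$, we have $\lmin\lesssim1$ and
\begin{equation}\label{eq:jac}
\|J(\rvw)-J\|\le H\|\rvw-\rvw_0\|\qquad\text{whenever }\|\rvw-\rvw_0\|\le\sqrt m .
\end{equation}
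\end{proposition}
\begin{proof}
See Appendix \ref{app:jac}.
\end{proof}

\begin{remark}
A Hessian bound compares any two points of a ball, whereas Eq.~(\ref{eq:jac}) compares each point only with $\rvw_0$. The $\infty$-norms are therefore needed only at $\rvw_0$, where the weights are exactly Gaussian. One forward pass and one backward pass complete the proof.
\end{remark}

\section{The Trace Bound for Wide Neural Networks}

Following \cite{ml}, we take $\cL_0\ge1$ and impose two hypotheses.

\begin{assumption}[Smoothness]\label{ass:smooth}
For some $\beta\ge1$, the gradient $\nabla\cL$ is $\beta$-Lipschitz on a convex set containing the iterates and a neighborhood of $\rvw_0$.
\end{assumption}

\begin{condition}[Residual-NTK alignment \cite{ml}]\label{cond:align}
For some $c>\delta>0$,
\[
(c-\delta)\lambda_i\le(\rvv_i^\top\rvr_0)^2\le(c+\delta)\lambda_i,\qquad i\in[n].
\]
\end{condition}

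\begin{remark}
In \cite{ml}, the convex set is the whole parameter space, and the network is also assumed to be $\beta_f$-smooth for some $\beta_f\ge1$. We do not use the latter assumption.
\end{remark}

\begin{theorem}\label{thm:main}
Fix an initialization in the event of Proposition \ref{prop:jac} for which Assumption \ref{ass:smooth} and Condition \ref{cond:align} hold. Let $\varepsilon\in(0,1)$ and $\eta\le1/(\beta+\sqrt{2\cL_0})$, and suppose that
\begin{equation}\label{eq:width}
m\ge256\,C_0^2\,n\Big(1+\frac{\cL_0M}{\varepsilon}\Big)^2\log\frac{2mn}{\nu},
\qquad\text{where}\quad
M=\min\Big\{\frac{\sqrt{2\cL_0}}{\lmin},\ \frac{2(c+\delta)n}{\sqrt\varepsilon}\Big\}.
\end{equation}
Then, for every $t\ge0$,
\begin{equation}\label{eq:main}
\frac{c-\delta}{2}\tr[(I-\eta K)^{2t}K]-\frac\varepsilon2
\ \le\ \cL(\rvw_t)\ \le\
\frac{c+\delta}{2}\tr[(I-\eta K)^{2t}K]+\frac\varepsilon2 .
\end{equation}
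\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

The first entry of the minimum gives the theorem of Marreddy and Liu. We write out the logarithm that their $\tilde\Omega$ suppresses.

\begin{corollary}[Theorem 4.5 of \cite{ml}]\label{cor:ml}
There is a constant $C_1$ such that Theorem \ref{thm:main} holds with its conditions on $m$ and $\eta$ replaced by
\[
m\ge C_1\frac{nR^{6L+2}}{\lmin^2\varepsilon^2}\log\frac{2mn}{\nu},\qquad
R=\frac{8\beta\sqrt{\cL_0}}{\lmin},\qquad
\eta\le\frac1{2\beta+\beta_f\sqrt{2\cL_0}},
\]
where $\beta_f\ge1$.
\end{corollary}
\begin{proof}
This learning rate is admissible because $\beta_f\ge1$. From $\lmin\lesssim1$ and $\beta\ge 1$ we get $1\le\sqrt{\cL_0}\lesssim R$, and
\[
\Big(1+\frac{\cL_0M}{\varepsilon}\Big)^2\lesssim\frac{\cL_0^3}{\lmin^2\varepsilon^2}\lesssim\frac{R^{6L+2}}{\lmin^2\varepsilon^2}.
\]
So Eq.~(\ref{eq:width}) holds when $C_1$ is large enough.
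\end{proof}

\paragraph{A width free of $\lmin$.}
The second entry of the minimum shows that
\[
m=\tilde\Omega\big(n+(c+\delta)^2n^3\cL_0^2/\varepsilon^3\big)
\]
is also sufficient. Alignment thus removes the smallest eigenvalue from the width requirement as well as from the convergence rate.

\section{Conclusion and Limitations}

The trace bound follows from three facts: the Jacobian stays close to its initial value, the linearization error grows at most linearly, and the loss never increases. No convergence result for the network is needed beforehand.

\noindent{\bf Limitations.}
As in \cite{ml}, the argument requires a smooth activation and so excludes ReLU. Our constants may grow exponentially with the depth. Smoothness of the loss on the whole space, which \cite{ml} assumes, is a strong requirement for a network, and this is why Assumption \ref{ass:smooth} asks for it only around the trajectory. Appendix \ref{app:ball} shows that, at the width of Corollary \ref{cor:ml}, smoothness on the ball of radius $R$ is enough. That supplement does use the classical bootstrap, and we do not prove it for the width free of $\lmin$.

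\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:jac}}\label{app:jac}

Back-propagation through Eq.~(\ref{eq:forward}) gives
\begin{equation}\label{eq:backward}
\rvb^{L+1}=1,\qquad
\rvg^l=\frac{(W^{l+1})^\top\rvb^{l+1}}{\sqrt m},\qquad
\rvb^l=\sigma'(\rvz^l)\odot\rvg^l,\qquad
\nabla_{W^l}f=\frac{\rvb^l(\rvh^{l-1})^\top}{\sqrt m},
\end{equation}
where $\odot$ is the entrywise product. A subscript $0$ marks values at $\rvw_0$. Put $\gamma=\sqrt{\log(2mn/\nu)/m}$, so that $1/\sqrt m\lesssim\gamma$.

{\it The event.}
A $k\times k'$ standard Gaussian matrix has norm larger than $\sqrt k+\sqrt{k'}+s$ with probability at most $e^{-s^2/2}$ \cite[Theorem II.13]{ds}. Taking $s=\sqrt m$ gives $\|W_0^l\|\lesssim\sqrt m$ for all $l$, except with probability $(L+1)e^{-m/2}$.

Condition on hidden weights $W_0^1,\dots,W_0^L$ that satisfy these bounds. By Eq.~(\ref{eq:backward}), $\rvg_0^l$ is the image of the Gaussian vector $(W_0^{L+1})^\top/\sqrt m$ under a fixed matrix of norm $\lesssim1$. Its coordinates are therefore centered Gaussians of variance $\lesssim1/m$. A union bound over $Lmn$ coordinates gives $\|\rvg_0^l\|_\infty\lesssim\gamma$ for all layers and inputs, except with probability $\nu$. We now assume that both families of bounds hold.

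{\it The two passes.}
Fix an input $\rvx_i$ and a point $\rvw$ with $\rho=\|\rvw-\rvw_0\|\le\sqrt m$. Let $\Delta$ denote the change of a quantity from $\rvw_0$ to $\rvw$. Then $\|\Delta W^l\|\le\rho$ and $\|W^l\|\lesssim\sqrt m$. Since $\sigma$ is Lipschitz, Eqs.~(\ref{eq:forward}) and (\ref{eq:backward}) give $\|\rvh^l\|\lesssim\sqrt m$ and $\|\rvb^l\|\lesssim1$ at both points. In particular, $\lmin\le K_{ii}=\|\nabla f(\rvw_0;\rvx_i)\|^2\lesssim1$.

Apply the rule $\Delta(XY)=X\,\Delta Y+(\Delta X)Y_0$ to each product. For $l\in[L]$,
\begin{align*}
\|\Delta\rvh^l\|&\lesssim\|\Delta\rvz^l\|\lesssim\|\Delta\rvh^{l-1}\|+\rho,\\
\|\Delta\rvb^l\|&\lesssim\|\Delta\rvg^l\|+\|\Delta\rvz^l\|\,\|\rvg_0^l\|_\infty
\lesssim\|\Delta\rvb^{l+1}\|+\rho/\sqrt m+\gamma\|\Delta\rvz^l\| .
\end{align*}
Starting from $\Delta\rvh^0=0$, the first line gives $\|\Delta\rvh^l\|,\|\Delta\rvz^l\|\lesssim\rho$. Starting from $\Delta\rvb^{L+1}=0$, the second then gives $\|\Delta\rvb^l\|\lesssim\gamma\rho$. Hence
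\[
\|\Delta\nabla_{W^l}f\|_F\lesssim\|\Delta\rvb^l\|+\|\Delta\rvh^{l-1}\|/\sqrt m\lesssim\gamma\rho,\qquad l\in[L+1].
\]
Each of the $n$ rows of $J(\rvw)-J$ thus has norm $\lesssim\gamma\rho$, and $\|J(\rvw)-J\|\lesssim\sqrt n\,\gamma\rho$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

The dynamics enter through one lemma, which is proved in Appendix \ref{app:key}.

\begin{lemma}\label{lem:key}
Suppose that Assumption \ref{ass:smooth} and Eq.~(\ref{eq:jac}) hold, that $H\le1$, and that $\eta\le1/(\beta+\|\rvr_0\|)$. Then $0\preceq A\preceq I$, the sequence $\|\rvr_t\|$ is nonincreasing, and
\[
\|\rvr_t-A^t\rvr_0\|\le E_t:=4H\cL_0\,\eta t\qquad\text{whenever }E_t\le1 .
\]
\end{lemma}

Eq.~(\ref{eq:width}) gives $H\le1$ and $4H\cL_0M\le\varepsilon/4$, so the lemma applies. The sequence $a_t=\|A^t\rvr_0\|$ decreases to zero. We claim that
\begin{equation}\label{eq:track}
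\big|\,\|\rvr_t\|^2-a_t^2\,\big|\le\varepsilon\qquad\text{for all }t\ge0 .
\end{equation}
This implies Eq.~(\ref{eq:main}): indeed $\cL(\rvw_t)=\frac12\|\rvr_t\|^2$, and Condition \ref{cond:align} places
\[
a_t^2=\sum_i(1-\eta\lambda_i)^{2t}(\rvv_i^\top\rvr_0)^2
\]
between $(c-\delta)\tr[A^{2t}K]$ and $(c+\delta)\tr[A^{2t}K]$. The claim is trivial at $t=0$. Let $T\ge1$ be the first time at which $a_T\le\sqrt\varepsilon/2$.

{\it Times $1\le t\le T$.}
For $x\in[0,1]$ we have $tx(1-x)^{t-1}\le1$, since the left side is a binomial probability. Therefore
\[
\eta t\,a_{t-1}\le\eta t(1-\eta\lmin)^{t-1}\|\rvr_0\|\le\frac{\|\rvr_0\|}{\lmin},
\qquad
\eta t\,a_{t-1}^2\le(c+\delta)\sum_i t\eta\lambda_i(1-\eta\lambda_i)^{t-1}\le(c+\delta)n .
\]
As $a_{t-1}>\sqrt\varepsilon/2$, these two bounds give $\eta t\,a_{t-1}\le M$. Hence $E_ta_{t-1}\le\varepsilon/4$, and so $E_t\le\sqrt\varepsilon/2\le1$. By the lemma,
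\[
\big|\,\|\rvr_t\|^2-a_t^2\,\big|\le2E_ta_t+E_t^2\le\frac\varepsilon2+\frac\varepsilon4 .
\]

{\it Times $t>T$.}
By monotonicity, $\|\rvr_t\|\le\|\rvr_T\|\le a_T+E_T\le\sqrt\varepsilon$ and $a_t\le\sqrt\varepsilon/2$. Both squares in Eq.~(\ref{eq:track}) therefore lie in $[0,\varepsilon]$. \qed

\begin{remark}[Other reference kernels]\label{rem:kernel}
Let $K'$ be another matrix with $0\preceq\eta K'\preceq I$; the case of interest is the infinite-width NTK. Telescoping gives
\[
\|(I-\eta K')^t-A^t\|\le\eta\|K'-K\|\sum_{s<t}\|A\|^s\le\|K'-K\|/\lmin .
\]
With $M=\sqrt{2\cL_0}/\lmin$, the proof of Eq.~(\ref{eq:track}) does not use alignment. At that width, if Condition \ref{cond:align} is assumed for $K'$ instead, then Eq.~(\ref{eq:main}) holds for $K'$ with the additional error $2\cL_0\|K'-K\|/\lmin$.
\end{remark}

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}

{\it Bounding $K$.}
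For $\rvw$ near $\rvw_0$, the vector
\[
J(\rvw)^\top\big(\rvf(\rvw)-\rvf(\rvw_0)\big)=\nabla\cL(\rvw)-\nabla\cL(\rvw_0)-(J(\rvw)-J)^\top\rvr_0
\]
has norm at most $(\beta+H\|\rvr_0\|)\|\rvw-\rvw_0\|$. Divide by $\|\rvw-\rvw_0\|$ and let $\rvw\to\rvw_0$ along any ray. This gives
\begin{equation}\label{eq:top}
\|K\|=\|J^\top J\|\le\beta+H\|\rvr_0\|\le1/\eta,
\end{equation}
so $0\preceq A\preceq I$.

{\it Bounding the path length.}
Let $\rvq_s=\rvw_{s+1}-\rvw_s=-\eta\nabla\cL(\rvw_s)$. Smoothness and $\eta\beta\le1$ give the descent inequality
\[
\cL(\rvw_{s+1})\le\cL(\rvw_s)+\nabla\cL(\rvw_s)^\top\rvq_s+\frac\beta2\|\rvq_s\|^2\le\cL(\rvw_s)-\frac{\|\rvq_s\|^2}{2\eta}.
\]
Thus $\|\rvr_s\|$ is nonincreasing, and $\sum_s\|\rvq_s\|^2\le\eta\|\rvr_0\|^2$. Fix $t\ge1$ with $E_t\le1$. By Cauchy--Schwarz,
\[
\sum_{s<t}\|\rvq_s\|\le\rho:=\sqrt{\eta t}\,\|\rvr_0\| .
\]
Since $E_t=2H\rho^2$, we have $\rho^2\le1/(2H)\le m$, the last step by the definition of $H$. So Eq.~(\ref{eq:jac}) gives $\|J(\rvw)-J\|\le H\rho$ along the whole polygonal path $\rvw_0,\dots,\rvw_t$.

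{\it Bounding the error.}
Put $\rve_s=\rvf(\rvw_{s+1})-\rvf(\rvw_s)-J\rvq_s$ and $\rvu_s=(J-J(\rvw_s))^\top\rvr_s$. Then $\rvq_s=-\eta J^\top\rvr_s+\eta\rvu_s$, so
\begin{equation}\label{eq:step}
\rvr_{s+1}=A\rvr_s+\rve_s+\eta J\rvu_s .
\end{equation}
For $s<t$ we have $\|\rvu_s\|\le H\rho\|\rvr_0\|$, and the mean value inequality gives $\|\rve_s\|\le H\rho\|\rvq_s\|$. Unrolling Eq.~(\ref{eq:step}) yields
\[
\rvr_t-A^t\rvr_0=\sum_{s<t}A^{t-1-s}\rve_s+\sqrt\eta\,B\rvu,
\qquad B=\sqrt\eta\,\big[\,A^{t-1}J,\ \dots,\ AJ,\ J\,\big],
\]
where $\rvu$ stacks $\rvu_0,\dots,\rvu_{t-1}$. The first term has norm at most $H\rho\sum_{s<t}\|\rvq_s\|\le H\rho^2$. The block matrix $B$ has norm at most $1$, because $\eta JJ^\top=I-A$ and so
\[
BB^\top=\sum_{k<t}(I-A)A^{2k}\preceq\sum_{k<t}(I-A)A^k=I-A^t\preceq I .
\]
The second term therefore has norm at most $\sqrt\eta\,\|\rvu\|\le\sqrt{\eta t}\,H\rho\|\rvr_0\|=H\rho^2$. The total is at most $2H\rho^2=E_t$. \qed

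\section{Smoothness on a Ball}\label{app:ball}

This supplement is not used in the proofs above. In the setting of Corollary \ref{cor:ml}, suppose only that $\nabla\cL$ is $\beta$-Lipschitz on the ball $\|\rvw-\rvw_0\|\le R$. The classical argument of \cite{du,lee} shows that the iterates remain in this ball, so that Assumption \ref{ass:smooth} holds. We include it for completeness.

We have $\lmin\lesssim1\le\beta\sqrt{\cL_0}\lesssim R$, and the width condition gives $H\lesssim C_1^{-1/2}\lmin/R^2$. Hence, for large $C_1$,
\[
R\le\sqrt m,\qquad H\|\rvr_0\|\le1,\qquad HR\le\lmin/(9\sqrt\beta).
\]
Eq.~(\ref{eq:top}) uses smoothness only near $\rvw_0$, and it now gives $\|J\|^2\le2\beta\le1/\eta$. It follows that $HR\|J\|\le\lmin/6$, and in particular $\|J(\rvw)\|\le2\|J\|$ on the ball.

Suppose that, for all $s\le t$, the point $\rvw_s$ lies in the ball and $\|\rvr_s\|\le(1-\eta\lmin/2)^s\|\rvr_0\|$. Then
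\[
\|\rvw_{t+1}-\rvw_0\|\le2\eta\|J\|\sum_{s\le t}\|\rvr_s\|\le\frac{4\|J\|\,\|\rvr_0\|}{\lmin}\le R .
\]
In Eq.~(\ref{eq:step}) we thus have $\|\rve_t\|\le2\eta HR\|J\|\,\|\rvr_t\|$ and $\|\rvu_t\|\le HR\|\rvr_t\|$. Therefore
\[
\|\rvr_{t+1}\|\le\big(1-\eta\lmin+3\eta HR\|J\|\big)\|\rvr_t\|\le(1-\eta\lmin/2)\|\rvr_t\|,
\]
which closes the induction.

\end{document}
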